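\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Greedy Approximation By Gaussians Beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note strengthens Kargin's theorem on the recursive approximation of a noisy sum of Gaussians. In that theorem and its later refinements, the error is governed by the sum of all the coefficients and falls as $n^{-1/2}$. Here that sum is replaced by its tail beyond the $m$ largest terms, and the centers need be neither separated nor bounded. For arbitrary precision matrices the number of terms required is polynomial in $m$. For matrices of bounded condition number it is linear up to logarithms, which is optimal. If the matrices are bounded above and below, the ordinary orthogonal greedy algorithm also beats the square-root rate, and its exact exponent is found in every dimension.
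\end{abstract}

\begin{quotation}
Although this may seem a paradox, all exact science is dominated by the idea of approximation.

Bertrand Russell ``The Scientific Outlook''
\end{quotation}

\section{Introduction}

Greedy approximation\footnote{The basic estimates are due to Jones (1992) and Barron (1993).} is attractive because it replaces one search over $n$ basis functions by $n$ searches over a single one. Kargin (2005) built a method for pricing American options on it, with Gaussians as the basis functions. His theorem concerns a function within $\varepsilon$ of a sum of normalized Gaussians whose coefficients have absolute sum $K$. It bounds the error after $n$ steps by $\varepsilon+(K+1)/\sqrt n$. The best published bounds that we know under these hypotheses are $\varepsilon+K/\sqrt n$ and $(\varepsilon^2+4K^2/n)^{1/2}$.\footnote{See Lee, Bartlett and Williamson (1996) and Theorems 2.3 and 2.4 of Barron, Cohen, Dahmen and DeVore (2008). For their relaxed algorithm, the squared norm of the sum can be subtracted from $K^2$.} None of them notices when the function is simple. For a sum of ten Gaussians with $K=1$ and a tolerance of $10^{-6}$, they call for about $10^{12}$ terms.

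Is this only a weakness of the proofs? For general dictionaries it is not. DeVore and Temlyakov (1996) found a sum of two dictionary elements on which the greedy error is of order $n^{-1/2}$. Two ways around their example are known. The first assumes that the dictionary is compact, with small entropy.\footnote{See Siegel and Xu (2022) and Li and Siegel (2024). For greedy kernel interpolation on bounded domains see Wenzel, Santin and Haasdonk (2023).} The second assumes that its elements are nearly orthogonal.\footnote{See Zhang (2011) and Livshitz and Temlyakov (2014). Makurin, Malykhin, Ryutin and Temlyakov (2026) admit a coherent dictionary when the signal lies in an incoherent part of it.} Gaussians satisfy neither assumption, since their centers can be arbitrarily far apart and arbitrarily close together.

We show that Gaussians need neither. Suppose, for illustration, that there is no noise and that the $i$-th coefficient is at most $i^{-s}$, where $s>1$. In dimension $d$ we obtain the following rates, up to logarithms. A recursion whose relaxation parameter varies in space has error $n^{-(s-1/2)/d^2}$ for completely arbitrary Gaussians. It has the optimal error $n^{-(s-1/2)}$ if their condition numbers are bounded. If their widths are also bounded above and below, the ordinary orthogonal greedy algorithm has error $n^{-s/2}$, and this exponent is exact. In the same case greedy interpolation has the optimal errors, $n^{-(s-1/2)}$ in the mean square and $n^{-s}$ uniformly.

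Fast approximation by Gaussians has been studied by other means. Hangelbroek and Ron (2010) convert wavelet expansions into sums of spherical Gaussians. For bounded condition numbers their approach offers another route to the rate $n^{-(s-1/2)}$, and in that case our contribution is that greedy recursions attain it. Erb, Hangelbroek and Ron (2019) treat anisotropic Gaussians in the plane through curvelets. We know of no earlier recursive method that competes with the best $m$-term sums of arbitrary Gaussians.

Section~2 sets up the problem. Section~3 describes the new recursion and proves the bound for arbitrary Gaussians. Section~4 treats the orthogonal greedy algorithm. Section~5 shows which exponents cannot be improved. Section~6 applies the results to interpolation on irregular grids, and Section~7 sums up.

\section{Gaussian Sums and Option Pricing}

Norms and inner products are those of $L^2(\mathbb R^d)$. The Gaussian with positive definite precision matrix $B$ and center $z$ is the unit vector
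\[
\phi(x;B,z)=\pi^{-d/4}(\det B)^{1/4}\exp\left(-\tfrac12(x-z)^TB(x-z)\right).
\]
We keep the hypotheses of Kargin's theorem:
\begin{equation}\label{class}
f=\sum_{i=1}^\infty a_i\phi_i+u,\qquad \phi_i=\phi(\cdot\,;B_i,z_i),\qquad \sum|a_i|=K<\infty,\qquad \|u\|\le\varepsilon .
\end{equation}
The algorithms below see only $f$, and not its expansion. The terms may be listed in any order, the best being that of decreasing $|a_i|$. Put
\[
K_m=\sum_{i>m}|a_i|,\qquad E_m=\left(\varepsilon^2+\frac{K_m^2}{m}\right)^{1/2}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, and on the parameters $\kappa$ and $s$ where these appear.

Our benchmark is $E_m$. That an approximation of this quality exists follows from Maurey's sampling argument (Pisier 1981). The difficulty is to find one.

\begin{lemma}\label{maurey}
There is a combination $h$ of at most $2m$ of the $\phi_i$, with coefficients of absolute sum at most $K$, such that $\|f-h\|\le E_m$.
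\end{lemma}

\textbf{Proof}: Ke	ep the first $m$ terms. If $K_m>0$, replace the rest by the average of $m$ independent random functions, each equal to $K_m\operatorname{sgn}(a_i)\phi_i$ with probability $|a_i|/K_m$, $i>m$. The average is unbiased and has variance at most $K_m^2/m$, so the expectation of $\|f-h\|^2$ is at most $E_m^2$. QED.

We also use an observation of Barron et al.\ (2008). If $r$ is the residual of an orthogonal projection of $f$, then $\|r\|^2=\langle r,f\rangle$ and $2\langle r,u\rangle\le\|r\|^2+\varepsilon^2$. Hence
\begin{equation}\label{excess}
\|r\|^2\le\varepsilon^2+2\sum|a_i|\,|\langle r,\phi_i\rangle| .
\end{equation}

In pricing, $f$ is the option value at the next date as a function of log prices. Remove the drift and choose coordinates in which the one-step increment $Z$ is standard normal. Apart from discounting, the continuation value is
\begin{equation}\label{S}
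Sf(y)=\mathbb E f(y+Z)=(4\pi)^{-d/4}\langle f,g_y\rangle,\qquad g_y=\phi(\cdot\,;I,y).
\end{equation}
The operator $S$ is a contraction in $L^2$ and takes Gaussians to multiples of Gaussians.

\section{Outline of Algorithm}

The relaxed greedy step replaces an approximant $F$ by $(1-\lambda)F+\lambda\phi$. We let $\lambda$ be the indicator of a cell, and we let the new term be a polynomial.\footnote{Relaxation parameters that vary in space were proposed by Jones (2000). Rings are used as in Cohen, DeVore, Petrushev and Xu (1999).} In one version the cells are all simplices. In the other they are all \emph{rings} $Q\setminus Q'$, where $Q$ is a dyadic cube and $Q'$ is a proper dyadic subcube or is empty. Given a degree $q$ and a number of stages $k$, the algorithm is this:

1) Set $F_0=0$.

2) For $j=1,\dots,k$, choose a cell $T$ and a polynomial $p$ of degree at most $q$, and set
\[
F_j=(1-1_T)F_{j-1}+1_Tp .
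\]
The choice must reduce the squared error by at least half the supremum of the possible reductions. If no reduction is possible, set $F_j=F_{j-1}$.

3) Split the support of $F_k$ into simplices on which $F_k$ is a polynomial (Lemma \ref{partition}).

4) Carry a fixed template of Gaussians (Lemma \ref{template}) to each of these simplices by an affine map. Let $n$ be the number of Gaussians obtained, and let $f_n$ be the projection of $f$ on their span.

For a given cell, $p$ is found by least squares. Each stage is therefore a search over at most $d(d+1)$ nonlinear parameters, against $d(d+3)/2$ for one Gaussian.

\begin{theorem}\label{main}
Let $f$ satisfy (\ref{class}), let $m\ge1$ and $0<\delta\le1$, and put $L=\log(4m/\delta)$. For suitable constants, the algorithm with $q=\lceil CL\rceil$ gives
\begin{equation}\label{bound}
\|f-f_n\|\le\left(\varepsilon^2+\frac{K_m^2}{m}\right)^{1/2}+\delta(K+\varepsilon)
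\end{equation}
in each of the following cases.

a) The $B_i$ are arbitrary, the cells are simplices, and $k=\lceil Cm^dL\rceil$. Then $n\le Cm^{d^2}L^{4d+2}$.

b) Every $B_i$ has condition number at most $\kappa$, the cells are rings, and $k=\lceil CmL\rceil$. Then $n\le CmL^{3d+3}$.
\end{theorem}

Remark: The algorithm does not use $K$ or $\varepsilon$. Three special cases follow. The first has $K_m=0$. In the other two we fix a large budget of $n$ terms, take $\delta=n^{-s}$ or $\delta=e^{-m}$, and make $m$ as large as the budget allows.

\begin{corollary}
If $f$ is within $\varepsilon$ of a sum of $m$ arbitrary Gaussians, then the error $\varepsilon+\delta(K+\varepsilon)$ is reached with $Cm^{d^2}\log^{4d+2}(4m/\delta)$ terms.
\end{corollary}

\begin{corollary}\label{rates}
Let $\varepsilon\le1$. If $|a_i|\le i^{-s}$ with $s>1$, then $\|f-f_n\|-\varepsilon$ is at most $Cn^{-(s-1/2)/d^2}\log^Cn$ in case a), and at most $Cn^{-(s-1/2)}\log^Cn$ in case b). If $|a_i|\le e^{-i}$, then it is at most $C\exp(-cn^{1/(d^2+4d+2)})$ in case a).
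\end{corollary}

The proof needs two lemmas. Sets of measure zero are ignored.

\begin{lemma}\label{partition}
Given $N\geq1$ simplices or parallelepipeds and a bounded set, there are at most $CN^d$ disjoint simplices that cover the set, such that each given body is a union of some of them. For $N$ dyadic cubes the same holds with at most $CN$ rings. Each ring is a disjoint union of at most $C$ simplices.
\end{lemma}

\textbf{Proof}: Enclose everything in a large cube. The facets of the cube and of the bodies lie in $H\le CN$ hyperplanes. Subdivide the bounded regions of this arrangement barycentrically. The simplices correspond to chains of faces of dimensions $0,\dots,d$. The affine hull of each face is cut from that of the next by one hyperplane, so there are at most $H^d$ chains of hulls. Given the hulls, the vertex is determined, and each further face can be chosen in at most two ways. This gives at most $(2H)^d$ simplices.

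For dyadic cubes, enclose everything in $2^d$ large dyadic cubes with a corner at the origin. Call a dyadic cube branching if two of its children contain given cubes. There are at most $N$ branching cubes. Mark the large cubes, the given cubes, the branching cubes and their children. Let $Q$ be marked and not branching. A maximal marked proper subcube of $Q$ is not a child of a branching cube, so it contains a given cube. There cannot be two such subcubes, because their smallest common ancestor would be branching and hence equal to $Q$. Removing the maximal marked proper subcube, if any, therefore leaves a ring. These rings are disjoint, and by induction each marked cube is a union of them. Finally, a ring splits into at most $3^d$ boxes, and a box into $d!$ simplices. QED.

\begin{lemma}\label{template}
Let $\Delta$ be the standard simplex and $q\ge1$ an integer. There are at most $Cq^{3d+2}$ Gaussians whose span is within $e^{-q}\|p1_\Delta\|$ of $p1_\Delta$ for every polynomial $p$ of degree at most $q$.
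\end{lemma}

\textbf{Proof}: Let $\|p1_\Delta\|=1$. Expansion in Legendre polynomials on a cube inside $\Delta$ gives $|p(x)|\le C^q(1+|x|)^q$. Put
\[
w(x)=e^{-q|x|^2}\sum_{j<8q}\frac{(q|x|^2)^j}{j!}.
\]
On $\Delta$ we have $0\le1-w\le q^{8q}/(8q)!\le e^{-8q}$. Everywhere $w\le2^{8q}e^{-q|x|^2/2}$, so $|pw|\le C^qe^{-|x|^2/4}$.

Next we approximate the sign function by the trapezoidal rule.\footnote{For this device see Beylkin and Monz\'on (2010).} The function $\psi(v)=2\pi^{-1/2}\exp(v-e^{2v})$ has integral $1$ and is at most $Ce^{-|v|}$. Its Fourier transform is $\pi^{-1/2}\Gamma((1-i\omega)/2)$, of modulus $\cosh(\pi\omega/2)^{-1/2}$. For an integer $A\ge1$, Poisson summation gives $A^{-1}\sum_{l\in\mathbb Z}\psi(v+l/A)=1+O(e^{-A})$ uniformly in $v$. Taking $v=\log|t|$, we find that
\[
\sigma(t)=\frac{2t}{A\sqrt\pi}\sum_{|l|\le2A^2}e^{l/A}\exp\left(-e^{2l/A}t^2\right)
\]
satisfies $|\sigma|\le C$ everywhere, and $|\sigma(t)-\operatorname{sgn}t|\le Ce^{-A}$ for $e^{-A}\le|t|\le e^A$.

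Let $\ell_0,\dots,\ell_d$ be the barycentric coordinates of $\Delta$, and let $\chi=\prod_i\frac12(1+\sigma(\ell_i))$. Then $|\chi-1_\Delta|$ is at most $C$, and is at most $Ce^{-A}$ unless some $|\ell_i|$ lies outside $[e^{-A},e^A]$. The exceptional set has measure at most $Ce^{-A}$ for the weight $e^{-|x|^2/2}$. Hence
\[
\|p1_\Delta-pw\chi\|\le e^{-8q}+C^qe^{-A/2}\le\tfrac12e^{-q}
\]
when $A$ is a suitable multiple of $q$.

The function $pw\chi$ is a sum of at most $(4A^2+2)^{d+1}$ terms. Each is a polynomial of degree at most $J=17q+d+1$ times a Gaussian $G$ that does not depend on $p$. A product $x^\gamma G$ is the $L^2$ limit of $G\prod_i((e^{\tau x_i}-1)/\tau)^{\gamma_i}$ as $\tau\to0$. The latter lies in the span of the functions $e^{\tau\beta\cdot x}G$ with $\beta\in\{0,\dots,J\}^d$, and these are multiples of Gaussians. Since $p$ ranges over a bounded set in a finite-dimensional space, one small $\tau$ makes the additional error at most $\frac12e^{-q}$ for all $p$. We have used at most $Cq^{2d+2}q^d$ Gaussians. QED.

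\textbf{Proof of Theorem \ref{main}}: Put $\eta=e^{-L}\le\delta/4$, and take $h$ from Lemma \ref{maurey}.

We first replace $h$ by a piecewise polynomial. Consider one of its Gaussians in the affine coordinates where it equals $g_0$. Its norm outside a ball of radius $C\sqrt L$ is at most $\eta/2$. In case a), enclose the ball in a cube, which is a parallelepiped in the original coordinates. In case b), cover it by at most $2^d$ equal dyadic cubes of the original coordinates, with side comparable to its diameter there. In both cases $|x|^2\le CL$ on the enclosing set in the new coordinates. The Taylor polynomial of $e^{-t}$ with $J$ terms has error at most $(et/J)^J$ for $t\geq0$. So a polynomial of degree $CL$ approximates the Gaussian on this set within $\eta/2$. Adding the truncated polynomials gives a function $\tilde h$ with
\[
\|f-\tilde h\|\le E_m+\eta K .
\]

Now let $e_j=\|f-F_j\|^2-\|f-\tilde h\|^2$. By Lemma \ref{partition}, the supports of $\tilde h$ and $F_j$ are covered by at most $M$ disjoint cells, on each of which $\tilde h$ is a polynomial of degree at most $q$. Here $M=Cm^d$ in case a) and $M=Cm$ in case b). The important point is that $M$ does not depend on $j$. Summing over these cells,
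\[
e_j=\sum_T\int_T\left(|f-F_j|^2-|f-\tilde h|^2\right).
\]
Each summand is the reduction obtained by choosing that cell and the polynomial $\tilde h|_T$. Thus $e_{j+1}\le(1-1/(2M))e_j$ whenever $e_j>0$. The sequence $e_j$ is nonincreasing, and $e_0\le\|f\|^2$. For $k\ge4ML$ it follows that $e_k\le\eta^2\|f\|^2$, and so
\[
\|f-F_k\|\le E_m+\eta K+\eta\|f\|,\qquad \|F_k\|\le2\|f\| .
\]

Apply Lemma \ref{partition} to the selected simplices, or to the cubes that define the selected rings. It shows that $F_k$ is a sum of polynomials on $D$ disjoint simplices, where $D\le Ck^d$ in case a) and $D\le Ck$ in case b). Affine maps preserve Gaussians up to scalars, and they preserve relative errors. By Lemma \ref{template} and the Cauchy-Schwarz inequality, the span in step 4) is within $e^{-q}\sqrt D\|F_k\|$ of $F_k$. Since $\log D\le CL$, a large enough constant in $q$ makes this at most $2\eta\|f\|$. As $\|f\|\le K+\varepsilon$, we obtain (\ref{bound}). Finally, $n\le CDq^{3d+2}$ gives both counts.

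QED.

Theorem \ref{main} says that the $m$ leading terms cost only a power of $\log(1/\delta)$, however they overlap or cancel. The earlier bounds charge $\delta^{-2}$ for them.

What if the coefficients decay too slowly for this to help? An elementary supplement keeps the old order and improves on it for every fixed $f$. Fix a sequence that is dense in the set of Gaussians. Given a large budget $n$, let steps 1)--4) use at most $n/4$ terms, and add the first $\lfloor n/4\rfloor$ members of the sequence. Then add $\lceil n/2\rceil$ Gaussians one at a time, each reducing the squared projection error by at least half the supremum of the possible reductions.

\begin{proposition}
The supplemented algorithm satisfies (\ref{bound}), and also $\|f-f_n\|^2\le\varepsilon^2+16\widetilde K_n^2/n$, where $\widetilde K_n\le K$ and $\widetilde K_n\to0$.
\end{proposition}

\textbf{Proof}: Enlarging the span preserves (\ref{bound}). Let $V$ be the span before the last phase, and let $\widetilde K_n=\sum|a_i|\operatorname{dist}(\phi_i,V)$. This tends to zero by dominated convergence. At a step of the last phase, let $r$ be the residual and $\gamma^2$ the supremum of the reductions. Then $|\langle r,\phi_i\rangle|\le\gamma\operatorname{dist}(\phi_i,V)$, and (\ref{excess}) gives $e=\|r\|^2-\varepsilon^2\le2\gamma\widetilde K_n$. While $e$ stays positive, each step therefore lowers $e$ by at least $e^2/(8\widetilde K_n^2)$ and raises $1/e$ by at least $1/(8\widetilde K_n^2)$. QED.

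\section{Orthogonal Greedy Algorithm}

Can the square-root rate be beaten without changing the classical algorithm? Assume that the precision matrices are bounded above and below. After a change of scale,
\begin{equation}\label{range}
\kappa^{-1}I\le B_i\le I .
\end{equation}
The centers remain arbitrary. We run the orthogonal greedy algorithm on the translates $g_y$, $y\in\mathbb R^d$:

1) Set $f_0=0$.

2) Find a point $y_{k+1}$ at which $\rho_k=\max_y|\langle f-f_k,g_y\rangle|$ is attained.\footnote{The correlation is continuous in $y$ and vanishes at infinity. Ties may be broken in any way.}

3) Let $f_{k+1}$ be the projection of $f$ on the span of $g_{y_1},\dots,g_{y_{k+1}}$, and repeat.

Fix $0<\delta\le1$ and put $\eta=\delta/(3n)$. Stop at $k=n$, or earlier if $\rho_k\le\eta\|f\|$. Among the approximants computed, let $f_*$ be one with the smallest $\rho_k$, and call this value $\rho_*$.

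\begin{theorem}\label{oga}
Assume (\ref{class}) and (\ref{range}). Let $m\geq1$ and $0<\alpha\le1/2$, and suppose that $\alpha n\ge Cm\log^{d(d+3)}(3n/\delta)$. Then
\begin{align}
\rho_*&\le\frac{E_m}{\sqrt{(1-\alpha)n}}+\delta(K+\varepsilon),\label{o1}\\
\|f-f_*\|^2&\le\varepsilon^2+2\kappa^{d/4}K\rho_*,\label{o2}\\
\|S(f-f_*)\|&\le\frac{E_m}{\sqrt{1-\alpha}}+\delta(K+\varepsilon).\label{o3}
\end{align}
\end{theorem}

Remark: The choice $\alpha=1/2$, $\delta=n^{-s}$, with $m$ as large as possible, gives exponents that do not depend on the dimension.

\begin{corollary}\label{ogarates}
If in addition $u=0$ and $|a_i|\le i^{-s}$ with $s>1$, then up to factors $C\log^Cn$,
\[
\|f-f_*\|\le n^{-s/2},\qquad \|S(f-f_*)\|\le n^{-(s-1/2)},\qquad \|S(f-f_*)\|_\infty\le n^{-s}.
\]
\end{corollary}

The danger is that a correction made in one place creates errors elsewhere, which the algorithm then pursues indefinitely. The next lemma rules this out. The Gram matrix of the selected Gaussians may be extremely ill conditioned, and yet the projection acts only over polylogarithmic distances.\footnote{The three steps of the proof adapt, in turn, the volume argument of Siegel and Xu (2022), the Fourier method of Narcowich and Ward (1991) for bounding Gram matrices from below, and the exponential weights of Combes and Thomas (1973).}

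\begin{lemma}\label{local}
Let $L=\log(1/\eta)\ge1$ and $k\le1/\eta$. Suppose that each of $g_{y_1},\dots,g_{y_k}$ is at distance at least $\eta$ from the span of its predecessors. Let $V$ be their span and $Q$ the projection on $V^\perp$. Then every unit ball contains at most $CL^d$ of the points $y_l$, and
\[
|\langle Qg_x,g_z\rangle|\le4\exp\left(-c|x-z|/L^{d+1}\right)\qquad\text{for all }x,z .
\]
\end{lemma}

\textbf{Proof}: We use
\begin{equation}\label{kernel}
\langle g_y,g_z\rangle=e^{-|y-z|^2/4}=\pi^{-d/2}\int e^{i\xi\cdot(y-z)}e^{-|\xi|^2}d\xi .
\end{equation}

\emph{Step 1: few points in a ball.} Let $q=\lceil8L\rceil$. Suppose that a unit ball, which we center at the origin, contains $N=2q^d$ of the points. Their Gram matrix $G$ has determinant at least $\eta^{2N}$. Its entries are
\[
e^{-(|y|^2+|z|^2)/4}\sum_{j\geq0}\frac{(y\cdot z/2)^j}{j!}.
\]
The terms with $j<q$ form a matrix of rank at most $q^d=N/2$. The others form a positive semidefinite matrix with diagonal entries at most $2^{-q}$. Hence the $N/2$ smallest eigenvalues of $G$ have sum at most $N2^{-q}$, while the rest have sum at most $N$. The inequality between arithmetic and geometric means gives $\det G\le(2^{2-q})^{N/2}$. Thus $\eta^4\le2^{2-q}$, contrary to the choice of $q$.

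\emph{Step 2: functions in $V$ vary slowly.} Let $A=C_0L^{d+1}$, with $C_0=C_0(d)$ large. In particular $A\ge NL$ and $k\le e^A$. Let $T_\theta$ be translation, so that $T_\theta g_y=g_{y+\theta}$. We claim that
\begin{equation}\label{slow}
\langle T_\theta v,v\rangle\ge\tfrac12\|v\|^2\qquad\text{for }v\in V,\ |\theta|\le\frac1{40A}.
\end{equation}
Write $v=\sum b_lg_{y_l}\ne0$. After scaling and translating, all $|b_l|\le1$, and one point is the origin and has coefficient $1$. Put $\Phi(\xi)=\sum b_le^{i\xi\cdot y_l}$, so that $|\Phi|\le e^A$. By (\ref{kernel}),
\begin{equation}\label{fourier}
\langle T_\theta v,v\rangle=\pi^{-d/2}\int\cos(\theta\cdot\xi)|\Phi(\xi)|^2e^{-|\xi|^2}d\xi .
\end{equation}

Each of the other points satisfies $\eta^2\le1-\langle g_{y_l},g_0\rangle^2\le|y_l|^2/2$. So $\sin|y_l|\ge\eta$ if $|y_l|\le1$. Define
\[
\Psi(y)=e^{-3A|y|^2}\prod_{0<|y_l|\le1}\frac{\sin\left(|y_l|-y\cdot y_l/|y_l|\right)}{\sin|y_l|}.
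\]
By Step 1 the product is an exponential sum with frequencies of length at most $N\le A$, and with coefficients of absolute sum at most $\eta^{-N}\le e^A$. The function $\Psi$ equals $1$ at the origin, vanishes at the other points in the unit ball, and has modulus at most $e^{-2A}$ outside the ball. Hence $\sum b_l\Psi(y_l)\ge1/2$.

Write $\Psi(y)=\int e^{i\xi\cdot y}\beta(\xi)d\xi$. Then $\int\beta\Phi\ge1/2$. The function $\beta$ is a combination of normal densities with covariance $6AI$ and means of length at most $A$, with total weight at most $e^A$. For a standard normal vector, $\mathbb P(|Z|>t)\le2^{d/2}e^{-t^2/4}$. Therefore $\|\beta\|\le e^A$, and
\[
\int_{|\xi|>10A}|\beta\Phi|\le2^{d/2}e^{2A-81A/24}\le\tfrac14 .
\]
By the Cauchy-Schwarz inequality, $\int_{|\xi|\le10A}|\Phi|^2\ge e^{-2A}/16$. It follows that
\[
\int|\Phi|^2e^{-|\xi|^2}\ge\tfrac1{16}e^{-100A^2-2A},\qquad
\int_{|\xi|>20A}|\Phi|^2e^{-|\xi|^2}\le(2\pi)^{d/2}e^{2A-200A^2}.
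\]
For large $C_0$ the second integral is at most a tenth of the first. When $|\xi|\le20A$, the cosine in (\ref{fourier}) is at least $7/8$. Since $\frac78\cdot\frac9{10}-\frac1{10}>\frac12$, the claim follows.

\emph{Step 3: exponential decay.} Translate so that $x=0$, and let $\sum b_lg_{y_l}$ now be the projection of $g_0$ on $V$. For $|\theta|=1/(40A)$ put
\[
v=\sum b_le^{-\theta\cdot y_l/2}g_{y_l}\in V .
\]
By (\ref{kernel}), $\langle T_\theta g_z,g_y\rangle=e^{-|\theta|^2/4-\theta\cdot(z-y)/2}\langle g_z,g_y\rangle$. Consequently, for every $z$,
\begin{equation}\label{tilt}
\langle T_\theta g_z,g_0-v\rangle=e^{-|\theta|^2/4-\theta\cdot z/2}\langle g_z,Qg_0\rangle .
\end{equation}
The right side vanishes at each $z=y_l$. Hence $\langle T_\theta v,v\rangle=\langle T_\theta v,g_0\rangle\le\|v\|$, and (\ref{slow}) gives $\|v\|\le2$. The left side of (\ref{tilt}) therefore has modulus at most $3$. Choosing $\theta$ opposite to $z$ gives $|\langle g_z,Qg_0\rangle|\le4e^{-|z|/(80A)}$. QED.

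\textbf{Proof of Theorem \ref{oga}}: Scale so that $K+\varepsilon=1$, and put $L=\log(1/\eta)$. Let $Q_k$ be the projection on the complement of the first $k$ selected Gaussians. Whenever $y_{k+1}$ is selected,
\[
\eta\|f\|<\rho_k=|\langle f,Q_kg_{y_{k+1}}\rangle|\le\|f\|\,\|Q_kg_{y_{k+1}}\| .
\]
So Lemma \ref{local} applies at every stage.

By (\ref{range}), $\phi_i=(\det B_i)^{-1/4}\mathbb Eg_{Y_i}$, where $Y_i$ is normal with mean $z_i$ and covariance $B_i^{-1}-I\le\kappa I$. The factor in front is at most $\kappa^{d/4}$. Thus $|\langle f-f_*,\phi_i\rangle|\le\kappa^{d/4}\rho_*$, and (\ref{excess}) gives (\ref{o2}).

Represent in this way each Gaussian of the function $h$ in Lemma \ref{maurey}, and discard the values of $Y_i$ farther than $C\sqrt L$ from $z_i$. This changes $h$ by at most $\eta$. We obtain
\[
f=h'+u',\qquad h'=\int g_x\,d\mu(x),\qquad \|u'\|\le E_m+\eta,
\]
where $\mu$ has total variation at most $\kappa^{d/4}$ and is supported in at most $2m$ balls of radius $C\sqrt L$. Let $\Omega$ be the union of the concentric balls of radius $R=C_1L^{d+2}$. For large $C_1$, points outside $\Omega$ are at distance at least $R/2$ from the support of $\mu$. Consider the function
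\[
y\mapsto\langle Q_kh',g_y\rangle,\qquad y\notin\Omega .
\]
By Lemma \ref{local} and Minkowski's inequality, its supremum and its $L^2$ norm are at most $CL^{d(d+1)/2}e^{-cC_1L}$. Choose $C_1$ so that this is at most $\eta$.

The set $\Omega$ is covered by $CmR^d$ unit balls. Its volume, and the number of selected points in it, are therefore at most $CmR^dL^d\le CmL^{d(d+3)}\le\alpha n$.

Suppose that the algorithm does not stop early. Then at least $(1-\alpha)n$ of the points $y_k$ lie outside $\Omega$. The vectors $v_k=Q_{k-1}g_{y_k}/\|Q_{k-1}g_{y_k}\|$ are orthonormal, and for $y_k\notin\Omega$,
\[
\rho_*\le\rho_{k-1}\le|\langle Q_{k-1}u',g_{y_k}\rangle|+\eta\le|\langle u',v_k\rangle|+\eta .
\]
Bessel's inequality gives
\begin{equation}\label{bessel}
\rho_*\le\frac{\|u'\|}{\sqrt{(1-\alpha)n}}+\eta .
\end{equation}
After an early stop $\rho_*\le\eta$, so (\ref{bessel}) holds then too. This proves (\ref{o1}).

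Finally, let $f_*=f_j$. By (\ref{S}), the norm of $SQ_jf$ on $\Omega$ is at most $\sqrt{\alpha n}\,\rho_*$. Its norm outside $\Omega$ is at most $\|SQ_ju'\|+\eta\le\|u'\|+\eta$. With (\ref{bessel}) and the triangle inequality in the plane,
\[
\|SQ_jf\|\le\|u'\|\sqrt{\frac{\alpha}{1-\alpha}+1}+\eta\sqrt{\alpha n+1}\le\frac{E_m}{\sqrt{1-\alpha}}+3n\eta .
\]
This is (\ref{o3}).

QED.

\section{Lower Bounds}

The exponent in case b) of Corollary \ref{rates} and the three exponents in Corollary \ref{ogarates} are exact.

\begin{theorem}\label{lower}
Let $s>1$ and let $n$ be large. Consider functions (\ref{class}) with $B_i=I$, $u=0$ and $|a_i|\le i^{-s}$.

a) For one of them, every linear combination $v$ of $n$ arbitrary Gaussians satisfies
\[
\|f-v\|\ge cn^{-(s-1/2)},\qquad \|Sf-v\|\ge cn^{-(s-1/2)},\qquad \|Sf-v\|_\infty\ge cn^{-s}.
\]

b) For one of them, every run of the algorithm of Section 4 has $\|f-f_k\|\ge n^{-s/2}\log^{-C}n$ for all $k\le n$.
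\end{theorem}

\textbf{Proof}: a) We use a result of Kalai, Moitra and Valiant (2010): a nontrivial linear combination of $n$ univariate Gaussians with distinct variances has at most $2(n-1)$ real zeros.

Write $x=(x_1,x')$, let $\mathbf e$ be the first coordinate vector, and take
\[
f=(6n)^{-s}\sum_{i=1}^{6n}(-1)^ig_{10i\mathbf e}.
\]
On the slab $|x_1-10i|\le1$, both $(-1)^if$ and $(-1)^iSf$ are at least $cn^{-s}e^{-|x'|^2/2}$. After an arbitrarily small perturbation, the coefficients of $v$ are nonzero and the $(1,1)$ entries of its precision matrices are distinct. Then $v$ has fewer than $2n$ zeros on each line parallel to $\mathbf e$. Group the slabs into $3n$ consecutive pairs. On each such line, $v$ keeps its sign across at least $n$ pairs, and so has the wrong sign throughout at least $n$ slabs. Integration gives the first two bounds, and the line $x'=0$ gives the third.

b) We hide an oscillating function behind $n$ decoys. Let $b=(2n)^{-s}$, $\omega=\sqrt{\log(1/b)}$ and $J=\lceil\omega^4\rceil$. Put
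\[
w=(J+1)^{-s}2^{-J}\sum_{l=0}^J(-1)^l\binom Jl g_{l\pi\mathbf e/\omega},\qquad f=w+b\sum_{i=1}^ng_{iD\mathbf e}.
\]
The condition on the coefficients holds because $J+1\le n$. Let $H(t)=|\sin(\pi t/(2\omega))|^J$. By (\ref{kernel}),
\[
\|w\|^2=\frac{(J+1)^{-2s}}{\sqrt\pi}\int H^2e^{-t^2}dt,\qquad
|\langle w,g_y\rangle|\le\frac{(J+1)^{-s}}{\sqrt\pi}\int He^{-t^2}dt .
\]
On $[\omega-1/\omega,\omega]$ we have $H\ge c$ and $e^{-t^2}\ge b$. Hence $\|w\|\ge2n^{-s/2}\log^{-C}n$. If $|t|=\omega-\tau$ with $0\le\tau\le\omega$, then $He^{-t^2}\le b\,e^{2\omega\tau-\omega^2\tau^2}\le eb$. The range $|t|>\omega$ contributes at most $b/\omega$ to the last integral. So $|\langle w,g_y\rangle|\le b/2$ for all $y$ when $n$ is large.

Fix $n$ and let $D\to\infty$. The decoys and $w$ become orthogonal, and, uniformly in $y$, all but one of them have correlation $o(1)$ with $g_y$. Suppose that after $k<n$ stages the residual is $w$ plus $n-k$ decoys, up to $o(1)$ in norm. Then every maximizer is within $o(1)$ of the center of a remaining decoy, and the next projection removes that decoy up to $o(1)$. By induction $\|f-f_n\|\to\|w\|$. The earlier errors are at least as large, so any sufficiently large $D$ will do. QED.

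\section{Application}

A lattice pricing method stores a value function on an irregular grid and interpolates between the nodes. A standard way to choose the grid is greedy interpolation.\footnote{See Schaback and Wendland (2000) and Wenzel et al.\ (2023).} One interpolates at the current nodes by translates of $e^{-|x|^2/4}$ and puts the next node where the absolute error is largest.

For the continuation value $Sf$, this is exactly the algorithm of Section 4. Indeed, $Sf_k$ is a combination of the functions $e^{-|x-y_l|^2/4}$. By (\ref{S}) it agrees with $Sf$ at $y_1,\dots,y_k$, and $y_{k+1}$ maximizes $|Sf-Sf_k|$. So, under the hypotheses of Theorem \ref{oga}, a grid of at most $n$ nodes gives the continuation value on the whole factor space with uniform error at most $E_m\sqrt{2/n}+\delta(K+\varepsilon)$.

The method can also be applied to a Gaussian sum itself.

\begin{corollary}
Let $f=\sum a_i\phi_i$ with $\kappa^{-1}I\le B_i\le I/2$, arbitrary centers, and $|a_i|\le i^{-s}$, $s>1$. For large $n$, one of the first $n$ greedy interpolants of $f$ has $L^2$ error at most $Cn^{-(s-1/2)}\log^Cn$ and uniform error at most $Cn^{-s}\log^Cn$. No method that uses $n$ Gaussians has better exponents on this class.
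\end{corollary}

\textbf{Proof}: Let $B_i'=(B_i^{-1}-I)^{-1}$. These matrices satisfy (\ref{range}), and $S\phi(\cdot\,;B_i',z_i)=\lambda_i\phi_i$ with $\lambda_i=(\det B_i/\det B_i')^{1/4}\in[2^{-d/4},1]$. Thus $f=SF$, where $2^{-d/4}F$ satisfies the hypotheses of Corollary \ref{ogarates}. That corollary, with $n-1$ in place of $n$ and the zero function counted as the first interpolant, gives the upper bounds. The function $Sf$ of Theorem \ref{lower} a) belongs to the present class and gives the lower bounds. QED.

\section{Conclusion}

For Gaussians, recursive approximation need not stop at the square-root rate. The sum $K$ in Kargin's theorem can be replaced by its tail, at polynomial cost for arbitrary Gaussians and at logarithmic cost when their condition numbers are bounded. When the widths are bounded above and below, two classical greedy algorithms also profit from the decay of the coefficients, with exact exponents that are the same in every dimension.

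Some limitations remain. The constants and the powers of the logarithm grow with the dimension. As in the original theorem, the search at each stage is assumed to be solvable. The template of Lemma \ref{template} may produce large coefficients. We do not know how far the power $m^{d^2}$ can be lowered for arbitrary precision matrices.

\section*{References}
\small
\begin{description}
\item Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 930--945.
\item Barron, A. R., A. Cohen, W. Dahmen, and R. A. DeVore (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36, 64--94.
\item Beylkin, G. and L. Monz\'on (2010). Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.} 28, 131--149.
\item Cohen, A., R. DeVore, P. Petrushev, and H. Xu (1999). Nonlinear approximation and the space $BV(\mathbb R^2)$. \emph{Amer. J. Math.} 121, 587--628.
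\item Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.
\item DeVore, R. A. and V. N. Temlyakov (1996). Some remarks on greedy algorithms. \emph{Adv. Comput. Math.} 5, 173--187.
\item Erb, W., T. Hangelbroek, and A. Ron (2019). Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319.
\item Hangelbroek, T. and A. Ron (2010). Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.} 259, 203--219.
\item Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Ann. Statist.} 20, 608--613.
\item Jones, L. K. (2000). Local greedy approximation for nonlinear regression and neural network training. \emph{Ann. Statist.} 28, 1379--1389.
\item Kalai, A. T., A. Moitra, and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. \emph{Proc. 42nd ACM STOC}, 553--562.
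\item Kargin, V. (2005). Lattice option pricing by multidimensional interpolation. \emph{Math. Finance} 15, 635--647. First posted on arXiv in 2002.
\item Lee, W. S., P. L. Bartlett, and R. C. Williamson (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Trans. Inform. Theory} 42, 2118--2132.
\item Li, Y. and J. W. Siegel (2024). Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.
\item Livshitz, E. D. and V. N. Temlyakov (2014). Sparse approximation and recovery by greedy algorithms. \emph{IEEE Trans. Inform. Theory} 60, 3989--4000.
\item Makurin, M., Yu. Malykhin, K. Ryutin, and V. Temlyakov (2026). Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765.
\item Narcowich, F. J. and J. D. Ward (1991). Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory} 64, 69--94.
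\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Schaback, R. and H. Wendland (2000). Adaptive greedy techniques for approximate solution of large RBF systems. \emph{Numer. Algorithms} 24, 239--254.
\item Siegel, J. W. and J. Xu (2022). Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory} 68, 3354--3361.
\item Wenzel, T., G. Santin, and B. Haasdonk (2023). Analysis of target data-dependent greedy kernel algorithms. \emph{Constr. Approx.} 57, 45--74.
\item Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} 57, 6215--6221.
\end{description}

\end{document}
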